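\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Regularized Stein Variational Gradient Descent Solves\\
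the Fokker--Planck Equation to Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Stein variational gradient descent (R-SVGD) is meant to approach the Wasserstein gradient flow as its regularization $\nu$ tends to zero, but the known $N$-particle bounds deteriorate in this limit. We show that, on the torus $\T^d$ and for a fixed Sobolev kernel of order $s$, small $\nu$ makes R-SVGD a method of optimal order. For $\nu\asymp N^{-2s/d}$, the empirical measure follows the whole Fokker--Planck trajectory with error $N^{-(s-1)/d}$ in $L^2_tH^{1-s}$. No $N$-point measure does better, and the order grows without bound with $s$. Nothing is assumed along the particle trajectory, and the particles may start i.i.d. In dimension one the bound is uniform as $\nu\downarrow0$. We also treat McKean--Vlasov equations and the discrete-time algorithm. With Runge--Kutta steps, accuracy $\epsilon$ costs $\epsilon^{-O(d/s)}$ operations.
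\end{abstract}

\section{Introduction}

Let $V$ be a smooth potential on $\T^d=\R^d/\mathbb Z^d$, and let $\pi\propto e^{-V}$ be a target whose normalizing constant is unknown. The Wasserstein Gradient Flow (WGF) of $\KL(\cdot|\pi)$ is the Fokker--Planck equation \citep{jko}
\begin{equation}\label{eq:wgf}
\partial_t\sigma_t=\nabla\cdot\Big(\sigma_t\nabla\log\frac{\sigma_t}{\pi}\Big).
\end{equation}
A system of $N$ independent Langevin diffusions approximates \eqref{eq:wgf} with error $N^{-1/2}$. Deterministic interacting particles cost more per step, and one hopes to gain accuracy in exchange.

Stein Variational Gradient Descent (SVGD) \citep{lw16} uses a kernelized velocity, so its mean-field limit is not \eqref{eq:wgf}. \citet{he24} introduced the Regularized Stein Variational Gradient Flow (R-SVGF) and its discretization R-SVGD, in which a resolvent with parameter $\nu$ undoes the kernelization as $\nu\to0$. \citet{he26} proved finite-particle rates for both. Their bounds describe a trade-off: decreasing $\nu$ brings the dynamics closer to \eqref{eq:wgf} and inflates the finite-particle error. For $\nu=N^{-c}$, their discrete-time rate for the Fisher information and $W_1^2$ is at best $N^{-(1-3c)}$. It concerns the law of a particle averaged over time, and it assumes a source condition along the trajectory.

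This leaves open how accurately $N$ particles can follow \eqref{eq:wgf}, and for which $\nu$. We answer this for kernels whose reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^s(\T^d)$. See Table~\ref{tab} for a comparison.

\begin{table}[t]
\centering\small
\caption{Finite-particle bounds on squared errors, averaged over time. KSD is the kernel Stein discrepancy. In our setting it is equivalent to the $H^{1-s}$ distance to $\pi$.}\label{tab}
\begin{tabular}{llllll}
\toprule
Work & Space & Regularization & Reference & Metric & Rate\\
\midrule
\citet{bbg} & $\R^d$ & $\nu=1$ & $\pi$ & $\KSD^2$ & $N^{-1}$\\
\citet{he26} & $\R^d$ & $\nu=N^{-c}$, $c<\frac13$ & $\pi$ & Fisher, $W_1^2$ & $N^{-(1-3c)}$ at best\\
\textbf{Theorem~\ref{thm:main}} & $\T^d$ & $\nu\asymp N^{-2s/d}$ & WGF & $\|\cdot\|^2_{H^{1-s}}$ & $N^{-2(s-1)/d}$\\
\textbf{Theorem~\ref{thm:1d}} & $\T^1$ & all $\nu\lesssim N^{-2s}$ & WGF & $\|\cdot\|^2_{H^{1-s}}$ & $N^{-2(s-1)}$\\
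\bottomrule
\end{tabular}
\end{table}

In continuous time, we bound the squared distance between the random empirical measure and the WGF by an initialization term plus $N^{-1}\nu^{1-(d+2)/(2s)}$. This finite-particle term \emph{decreases} with $\nu$. The bound holds down to $\nu\asymp N^{-2s/d}$, where it meets the lower bound for arbitrary $N$-point measures. In dimension one no lower restriction on $\nu$ is needed. From an i.i.d.\ start, the particles follow the WGF issued from their own empirical measure, so the initial Monte Carlo error is dissipated exponentially fast. From suitably prepared initial data, the optimal order also holds for nonlinear Fokker--Planck equations.

In discrete time, R-SVGD keeps this order when its step size is a small multiple of $\nu$. A Runge--Kutta discretization allows a step size $N^{-C}$ with $C$ independent of $s$. The total cost of accuracy $\epsilon$ is then an arbitrarily small power of $1/\epsilon$ for smooth enough kernels.

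All results are for the torus, and we do not track how constants depend on $d$, $s$ and $V$. The errors are those of the empirical measure in weak norms. We make no claim about the true Fisher information of the law of one particle.

\subsection{R-SVGD Algorithm}

Let $k$ be a kernel with RKHS $\cH$, and let $\cA f=\nabla\cdot f-\nabla V\cdot f$ be the Stein operator. We take $\nu\le1/2$, put $\lambda=\nu/(1-\nu)\in(0,1]$, and absorb the factor $1-\nu$ into the unit of time. For a configuration $\ux=(x^1,\dots,x^N)$ with empirical measure $\mu$, let $v\in\cH^d$ be the unique solution of
\begin{equation}\label{eq:var}
\mu(v\cdot f)+\lambda\langle v,f\rangle_{\cH}=\mu(\cA f)\qquad\text{for all }f\in\cH^d,
\end{equation}
where $\mu(g)=\int g\,\dee\mu$. Put $F(\ux)=(v(x^i))_{i\le N}$. Testing with $k(\cdot,x^i)$ in each coordinate gives
\[
F(\ux)=\Big(\frac KN+\lambda\,\Id\Big)^{-1}\Big(\frac1N\sum_{j}\big[\nabla_2k(x^i,x^j)-k(x^i,x^j)\nabla V(x^j)\big]\Big)_{i\le N},\qquad K_{ij}=k(x^i,x^j).
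\]
The finite-particle R-SVGF and the R-SVGD algorithm with step size $\tau$ are, respectively,
\begin{equation}\label{eq:dyn}
\dot{\ux}(t)=F(\ux(t))\qquad\text{and}\qquad \uX_{n+1}=\uX_n+\tau F(\uX_n).
\end{equation}
Their empirical measures are $\rho^N(t)$ and $\rho^N_n$, and $p_0^N$ is the law of the initial configuration.

\subsection{Main challenges}

Let $L=\Delta-\nabla V\cdot\nabla$. Taking $f=\nabla\phi$ in \eqref{eq:var} gives
\begin{equation}\label{eq:weak}
\frac{\dee}{\dee t}\rho^N(t)(\phi)=\rho^N(t)(L\phi)-\lambda\langle v,\nabla\phi\rangle_{\cH}.
\end{equation}
So the empirical measure solves \eqref{eq:wgf} up to a residual of size $\lambda\|v\|_\cH$. An identity of this kind was found by \citet[Section~6]{mro}, whose particle system includes the flow in \eqref{eq:dyn}. They conjectured that smooth observables are reproduced faithfully, and left the error over time open.

The joint-entropy method of \citet{bbg} and \citet{he26} controls $v$ through a self-interaction coefficient $C^*$. Worst-case bounds on $C^*$ contain negative powers of $\lambda$, which cancel the factor $\lambda$ in \eqref{eq:weak}. Moreover, at $\nu\asymp N^{-2s/d}$ the resolvent works at the scale of the distance between particles, so no local law of large numbers is available.

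Our main step, Lemma~\ref{lem:key}, bounds $C^*$ for \emph{every} configuration by the error that we want to estimate. We partition the torus into cubes adapted to the holes and clusters of the configuration. One weighted sum of the side lengths dominates $C^*$, and the same sum is dominated by the squared $H^{1-s}$ error. No power and no logarithm is lost. The argument therefore closes as soon as a cube of side $\lambda^{1/(2s)}$ holds, on average, a large enough constant number of particles.

\section{Convergence of Finite-Particle R-SVGF}\label{sec:flow}

The following two assumptions are in force throughout.

\begin{assumption}\label{ass:k}
$V\in C^\infty(\T^d)$, and $\cH=H^s(\T^d)$ with equivalent norms, for an integer $s>d/2+2$.
\end{assumption}

An example is the periodic Mat\'ern kernel, with Fourier coefficients $(1+|\xi|^2)^{-s}$. The kernel does not depend on $N$ and need not be adapted to $\pi$. Write $P_t=e^{tL}$, so that $\sigma_t=\sigma_0P_t$ solves \eqref{eq:wgf}.

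\begin{assumption}\label{ass:init}
For some $\Gamma\ge1$, one of the following holds.
\begin{itemize}
\item[(i)] $\sigma_0$ is a deterministic probability measure with $\Gamma^{-1}\pi\le\sigma_0\le\Gamma\pi$, and $p_0^N$ is arbitrary.
\item[(ii)] $p_0^N=\rho_0^{\otimes N}$ with $\Gamma^{-1}\pi\le\rho_0\le\Gamma\pi$, and $\sigma_0$ is the initial empirical measure.
\end{itemize}
\end{assumption}

Let $(e_m)_{m\ge0}$ be an orthonormal eigenbasis of $-L$ in $L^2(\pi)$, with eigenvalues $0=\kappa_0<\kappa_1\le\cdots$. For a difference $\eta$ of probability measures and an empirical measure $\mu$, we use
\begin{gather*}
\|\eta\|_{-r}^2=\sum_{m\ge1}\kappa_m^{-r}\eta(e_m)^2,\qquad
\KSD(\mu|\pi)=\sup_{\|f\|_{\cH}\le1}\mu(\cA f),\\
I_\lambda(\mu)=\mu(\cA v)=\mu(|v|^2)+\lambda\|v\|_\cH^2 .
\end{gather*}
By elliptic regularity, $\|\eta\|_{-r}$ is equivalent to the worst-case integration error $\sup\{\eta(\phi):\|\phi\|_{H^r}\le1\}$. The quantity $I_\lambda$ is $1-\nu$ times the regularized Fisher information of \citet{he24}.

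Constants $c,C,M$ depend only on $d,s,k,V,\Gamma$. We fix $M$ large enough, assume $N\ge M$, and put
\begin{gather*}
\lambda_N=(M/N)^{2s/d},\qquad \varepsilon_{N,\lambda}=\frac{\max(\lambda,\lambda_N)^{1-\frac{d+2}{2s}}}{N},\\
E_0=\E\|\rho^N(0)-\sigma_0\|_{-s}^2+\frac{\lambda}{N}\KL(p_0^N|\pi^{\otimes N}).
\end{gather*}
Thus $\varepsilon_{N,\lambda}\asymp N^{-2(s-1)/d}$ for $\lambda\le\lambda_N$. In case (ii), $E_0\le\lambda\log\Gamma$.

\subsection{Convergence to the Wasserstein gradient flow}

\begin{theorem}\label{thm:main}
Let $\lambda_N\le\lambda\le1$. For every $T>0$,
\begin{equation}\label{eq:main}
\E\|\rho^N(T)-\sigma_T\|_{-s}^2+\int_0^T\E\Big[\|\rho^N(t)-\sigma_t\|_{1-s}^2+\lambda I_\lambda(\rho^N(t))\Big]\dee t\le C\big(E_0+T\varepsilon_{N,\lambda}\big).
\end{equation}
In case (i), for every $T,u>0$, the bound also holds without expectations and with $u$ in place of $\KL(p_0^N|\pi^{\otimes N})$, for all initial configurations outside a set of $\pi^{\otimes N}$-measure at most $e^{-u}$.
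\end{theorem}

In case (ii) with $\lambda=\lambda_N$, the right side of \eqref{eq:main} is at most $C(1+T)N^{-2(s-1)/d}$. The classical lower bound for quadrature \citep[see][]{novak} shows that this order is optimal for the integrated error.

\begin{proposition}\label{prop:lower}
If $\mu$ and $\sigma$ are probability measures, $\mu$ has at most $N$ support points and $\sigma\ge\Gamma^{-1}\pi$, then $\|\mu-\sigma\|_{1-s}\ge cN^{-(s-1)/d}$.
\end{proposition}

This applies to $\sigma_t$ for all $t$ in case (i). In case (ii) it applies for $t\ge1$, with another $\Gamma$, because the kernel of $P_1$ is bounded below.

\begin{remark}[A prescribed smooth solution]\label{rem:prep}
Let $\sigma_0$ be smooth and positive, and let $N=m^d$. Map the uniform grid by a smooth diffeomorphism that pushes Lebesgue measure to $\sigma_0$ \citep{moser}. Then add independent uniform perturbations of size $N^{-s/d}$. The initial $H^{-s}$ error is $O(N^{-s/d})$ and the entropy is $O(N\log N)$. So $E_0\le CN^{-2(s-1)/d}$ at $\lambda=\lambda_N$, and the solution $\sigma_t$ is computed at the optimal order.
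\end{remark}

\begin{remark}[Where the trade-off goes]
For $\lambda\ge\lambda_N$, the bound that \eqref{eq:main} gives on the time average of $I_\lambda$ has the finite-particle term $N^{-1}\lambda^{-(d+2)/(2s)}$. This does grow as $\lambda$ decreases, and it is of order $N^{2/d}$ at $\lambda_N$. But by \eqref{eq:weak}, the accuracy of the measure depends on $\lambda I_\lambda$. The velocities need not be close to the Wasserstein gradient for the measure to be close to the WGF.
\end{remark}

\begin{corollary}[The Monte Carlo error is forgotten]\label{cor}
In case (ii) with $\lambda=\lambda_N$, for every $t\ge0$,
\[
\E\|\rho^N(t)-\rho_0P_t\|_{-s}^2\le C\Big(\frac{e^{-2\kappa_1t}}{N}+(1+t)N^{-2(s-1)/d}\Big).
\]
If $T=\frac{s-1}{d\kappa_1}\log N$ and $t$ is an independent uniform time in $[T,2T]$, then
\[
\E\,\KSD^2(\rho^N(t)|\pi)\le CN^{-2(s-1)/d},\qquad \E\,W_2^2(\rho^N(t),\pi)\le CN^{-2/d}.
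\]
\end{corollary}

These bounds concern the $N$ particles at one time. Particles from different times are not pooled.

\subsection{Arbitrarily small regularization}

Below $\lambda_N$, the resolution of the resolvent is finer than the typical distance between particles. In dimension one, accuracy survives however ill-conditioned the resolvent becomes.

\begin{theorem}\label{thm:1d}
If $d=1$, then Theorem~\ref{thm:main} holds for every $\lambda\in(0,1]$. In particular, in case (ii),
\[
\sup_{0<\lambda\le\lambda_N}\int_0^T\E\|\rho^N(t)-\sigma_t\|_{1-s}^2\,\dee t\le C(1+T)N^{-2(s-1)} .
\]
\end{theorem}

We do not know whether the analogue holds for $d\ge2$, where particles may gather near a hypersurface. We call $\lambda\in(0,1]$ \emph{admissible} if $\lambda\ge\lambda_N$ or $d=1$.

\subsection{Nonlinear Fokker--Planck equations}

Let $B\in C^\infty(\T^d\times\T^d;\R^d)$ and $B[\rho](y)=\int B(y,z)\rho(\dee z)$. Consider
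\begin{equation}\label{eq:mv}
\partial_t\sigma_t=\nabla\cdot\Big(\sigma_t\nabla\log\frac{\sigma_t}\pi-\sigma_tB[\sigma_t]\Big),\qquad
\dot x^i=F_i(\ux)+B[\rho^N(t)](x^i).
\end{equation}
This covers gradient flows with a smooth interaction energy, as well as non-gradient drifts.

\begin{theorem}\label{thm:mv}
Let $\sigma_t$ be a smooth deterministic solution of the equation in \eqref{eq:mv}, with $\Gamma^{-1}\pi\le\sigma_t\le\Gamma\pi$ on $[0,T]$. Let $\lambda$ be admissible and $p_0^N$ arbitrary. For the particles in \eqref{eq:mv}, the left side of \eqref{eq:main} is at most $Ce^{CT}(E_0+\varepsilon_{N,\lambda}+\lambda)$, where $C$ also depends on $B$.
\end{theorem}

By the maximum principle, the hypothesis holds with some $\Gamma$ for every smooth positive $\sigma_0$. With $\lambda=\lambda_N$ and the initialization of Remark~\ref{rem:prep}, the squared error is again $O(N^{-2(s-1)/d})$.

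\section{Convergence of R-SVGD Algorithm}\label{sec:alg}

We return to $\sigma_t=\sigma_0P_t$ and consider the iteration in \eqref{eq:dyn}. The ratio of step size to regularization may be a constant independent of $N$.

\begin{theorem}\label{thm:euler}
Let $\lambda$ be admissible and $0<\tau\le c\lambda$, with $c$ small enough. For every $n\ge1$,
\[
\E\|\rho^N_n-\sigma_{n\tau}\|_{-s}^2+\tau\sum_{m<n}\E\|\rho^N_m-\sigma_{m\tau}\|_{1-s}^2\le C\big(E_0+n\tau(\varepsilon_{N,\lambda}+\tau)\big).
\]
\end{theorem}

At $\lambda=\lambda_N$ we have $\tau\le C\varepsilon_{N,\lambda}$, so the optimal order is preserved. The number of steps per unit time is of order $N^{2s/d}$, which grows with $s$. A higher-order integrator removes this growth.

\begin{theorem}\label{thm:rk}
Let $s\ge d+4$ and $\lambda=\lambda_N$, and assume case (ii). Let $\rho^N_n$ be obtained by applying to $\dot{\ux}=F(\ux)$ a fixed explicit Runge--Kutta method of order $p=\lceil s/2\rceil-1$, with step size $\tau=N^{-32}$. For all large $N$, with probability at least $1-CN^{-1/(2d)}$,
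\[
\|\rho_n^N-\sigma_{n\tau}\|_{-s}\le CN^{-(s-2)/d}\qquad\text{for all $n$ with }n\tau\le N^{1/(2d)} .
\]
Here the constants also depend on the method.
\end{theorem}

\begin{remark}[Total cost]
One step takes $O(N^3)$ exact arithmetic operations and evaluations of $k$, $\nabla k$ and $\nabla V$. Also $\|\sigma_t-\pi\|_{-s}\le Ce^{-\kappa_1t}$. Hence, with probability tending to one, the last iterate integrates the unit ball of $H^s$ against $\pi$ with error $\epsilon$ at total cost $O(\epsilon^{-36d/(s-2)})$. For large $s$ the exponent is arbitrarily small, whereas Monte Carlo costs $\epsilon^{-2}$. We have not optimized the number $32$. What matters is that it does not depend on $s$.
\end{remark}

\appendix

\section{Additional Related Works}

For SVGD, the first finite-particle rate is due to \citet{sm}. The KSD rate $N^{-1/2}$ was proved by \citet{bbg}, and under weaker assumptions by \citet{lgln}. Long-time and last-iterate results, for SVGD or for variants with noise or special kernels, appear in \citet{bbk}, \citet{bk} and \citet{tha,thb}. These works compare the particles with the target or with a kernelized flow. A stationary counterpart of \eqref{eq:weak} is the moment matching of \citet{lw18}.

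Deterministic particle transport for diffusion goes back to \citet{dm}; see \citet{ccp} for the blob method and \citet{abpr} for polynomial particle rates in dimension one. High order can be reached by changing the particle weights, for diffusion \citep{dmg} and for integration \citep{ego}. Static equal-weight rules of optimal order are the QMC designs of \citet{bssw}.

Our proofs use ridge leverage scores \citep{am} and sampling inequalities \citep{wr}. The use of cubes whose size adapts to the point set follows an idea of \citet{ks}.

\section{Notations and Preliminaries}

We write $\Pi=\pi^{\otimes N}$, $I=I_\lambda(\mu)$ and $h=\max(\lambda,\lambda_N)^{1/(2s)}$. Then
\[
h\le1,\qquad Nh^d\ge M,\qquad \varepsilon_{N,\lambda}=\frac{h^{2s-2}}{Nh^d}.
\]
The constants in this section and in Lemmas~\ref{lem:key}--\ref{lem:cells} do not depend on $M$.

\paragraph{Potentials.} For a difference $\eta$ of probability measures, let $\psi_\eta=\sum_{m\ge1}\kappa_m^{-s}\eta(e_m)e_m$. The inner product of $\eta$ and $\zeta$ associated with $\|\cdot\|_{-s}$ is $\zeta(\psi_\eta)$. By elliptic regularity and Sobolev embedding,
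\begin{equation}\label{eq:psi}
\eta(L\psi_\eta)=-\|\eta\|_{1-s}^2,\qquad \|\psi_\eta\|_{C^3}+\|\nabla\psi_\eta\|_\cH\le C\|\eta\|_{1-s}\le C.
\end{equation}
We also have $\KSD(\mu|\pi)\asymp\|\mu-\pi\|_{1-s}$. The upper bound holds because $\pi(\cA f)=0$ and $\cA$ maps $\cH^d$ boundedly into $H^{s-1}$. For the lower bound, test with $f=-\nabla\psi_{\mu-\pi}$.

\paragraph{The self-interaction coefficient.} The map $y\mapsto k_y=k(\cdot,y)\in\cH$ is $C^j$ for $j<s-d/2$, so $F$ is $C^1$. Define
\[
G=\frac1N\sum_ik_{x^i}\otimes k_{x^i}+\lambda\,\Id,\qquad \langle f,g\rangle_G=\langle f,Gg\rangle_\cH=\mu(fg)+\lambda\langle f,g\rangle_\cH .
\]
Then $\|v\|_G^2=I$. Let $g_i=G^{-1}k_{x^i}$, so that $\langle f,g_i\rangle_G=f(x^i)$. The leverage scores are $\ell_i=g_i(x^i)/N=\|g_i\|_G^2/N$, and we put $\ell(S)=\sum_{x^i\in S}\ell_i$.

Coordinate $a$ of \eqref{eq:var} reads $\langle v_a,f\rangle_G=\mu(\partial_af-f\partial_aV)$ for $f\in\cH$. Differentiate this in $x^j_b$ with $f$ fixed, and then take $f=g_i$. Adding the derivative of the evaluation point gives
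\begin{equation}\label{eq:DF}
\frac{\partial F_{i,a}}{\partial x^j_b}=\mathbf 1_{i=j}\,\partial_bv_a(x^i)+\frac1N\,\partial_b\big[\partial_ag_i-(\partial_aV+v_a)g_i\big](x^j).
\end{equation}
Taking the trace, we find
\begin{gather}
\sum_i\big(\nabla_{x^i}\cdot F_i-\nabla V(x^i)\cdot F_i\big)=NI-C^*,\label{eq:div}\\
C^*=\sum_i\ell_i\,\nabla\cdot v(x^i)+\frac1N\sum_i(v\cdot\nabla g_i)(x^i)-\frac1N\sum_i\nabla\cdot(\nabla g_i-g_i\nabla V)(x^i).\label{eq:C}
\end{gather}
Up to the unit of time, this is the coefficient of \citet{he26}, written in terms of leverage scores.

\paragraph{Regular cubes.} Dyadic cubes $Q\subset[0,1)^d$ are half-open, with side $\delta_Q$ and volume $|Q|$. The concentric dilate $mQ$ is taken in the torus. Let $\mathcal P$ be the polynomials of degree less than $s$. Fix smooth functions $\chi,\tilde\chi$ with values in $[0,1]$, where $\chi\ne0$ is supported in $(0,1)^d$, and $\tilde\chi$ equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $\chi_Q,\tilde\chi_Q$ be their rescalings to $Q$. A cube with $\delta_Q\le1/4$ is \emph{$\vartheta$-regular} for a measure $\rho$ if
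\[
\rho(\tilde\chi_Q)\le|Q|/\vartheta\qquad\text{and}\qquad\rho(\chi_Qq^2)\ge\vartheta|Q|\sup_Qq^2\quad\text{for all }q\in\mathcal P .
\]
By equivalence of norms on $\mathcal P$, we can fix $\theta\in(0,1/2]$ such that all these cubes are $3\theta$-regular for every $\rho$ with $\Gamma^{-1}\pi\le\rho\le\Gamma\pi$. Define
\[
Y_h(\sigma)=\sum\big\{|Q|\delta_Q^{2s-2}:\ h\le\delta_Q\le\tfrac14,\ Q\text{ is not $2\theta$-regular for }\sigma\big\}.
\]
Suppose $Q$ is $2\theta$-regular for $\sigma$ and not $\theta$-regular for $\mu$. Then either $\phi_Q=\tilde\chi_Q$, or $\phi_Q=-\chi_Qq^2$ for some $q\in\mathcal P$ with $\sup_Q|q|=1$, satisfies
\begin{equation}\label{eq:test}
\operatorname{supp}\phi_Q\subset3Q,\qquad|\nabla^j\phi_Q|\le C\delta_Q^{-j}\ \ (j\le s),\qquad(\mu-\sigma)(\phi_Q)\ge\theta|Q| .
\end{equation}

\section{Proofs for Section~\ref{sec:flow}}

We deduce the main results from the next two lemmas, which are proved afterwards.

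\begin{lemma}[Bound for $C^*$]\label{lem:key}
Let $\lambda$ be admissible. For every configuration and every probability measure $\sigma$,
\[
\lambda|C^*|\le Ch^{-d}\big(\lambda I+\|\mu-\sigma\|_{1-s}^2+h^{2s-2}+Y_h(\sigma)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $t\ge0$. In case (i), $Y_h(\sigma_t)=0$. In case (ii), a cube $Q$ with $\delta_Q\le1/4$ fails to be $2\theta$-regular for $\sigma_t$ with probability at most $Ce^{-cN|Q|}$, and $\E Y_h(\sigma_t)\le Ch^{2s-2}$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:1d}]
Let $\eta=\rho^N(t)-\sigma_t$, $\cE=\frac12\|\eta\|_{-s}^2$ and $\cD=\|\eta\|_{1-s}^2$. Finite measures lie in $H^{2-s}$, so $t\mapsto\eta$ is $C^1$ in $H^{-s}$. By \eqref{eq:weak}, \eqref{eq:psi} and $\lambda\|v\|_\cH\le\sqrt{\lambda I}$,
\begin{equation}\label{eq:energy}
\cE'=\eta(L\psi_\eta)-\lambda\langle v,\nabla\psi_\eta\rangle_\cH\le-\tfrac12\cD+C_1\lambda I .
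\end{equation}
Let $\Phi_t$ be the flow of $F$, and let $J_t=\det(D\Phi_t)\,(\Pi\circ\Phi_t)/\Pi$ be its Jacobian relative to $\Pi$. Then $\int J_t\,\dee\Pi=1$. By Liouville's formula and \eqref{eq:div}, $(\log J_t)'=NI-C^*$ along each trajectory. Lemma~\ref{lem:key} therefore gives
\begin{equation}\label{eq:fisher}
\lambda I\le\frac\lambda N(\log J_t)'+\frac{C_2}{Nh^d}\big(\lambda I+\cD+h^{2s-2}+Y_h(\sigma_t)\big).
\end{equation}
Take $M\ge8C_2(C_1+1)$. Multiply \eqref{eq:fisher} by $C_3=2(C_1+1)$ and add it to \eqref{eq:energy}. Since $C_2C_3/(Nh^d)\le1/4$, we obtain along every trajectory
\begin{equation}\label{eq:path}
\cE'+\tfrac14\cD+\lambda I\le C_3\frac\lambda N(\log J_t)'+\frac{C}{Nh^d}\big(h^{2s-2}+Y_h(\sigma_t)\big).
\end{equation}
Integrate over $[0,T]$ and use Lemma~\ref{lem:conc}. The variational formula for relative entropy gives
\[
\E\log J_T\le\KL(p_0^N|\Pi)+\log\textstyle\int J_T\,\dee\Pi=\KL(p_0^N|\Pi),
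\]
which proves \eqref{eq:main}. The statement without expectations follows from $\Pi(J_T>e^u)\le e^{-u}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take the dyadic cubes of a side $\delta$ with $2N\le\delta^{-d}<2^{d+1}N$. At least half of them carry no mass of $\mu$. Let $\phi$ be the sum of their functions $\chi_Q$. Then $\mu(\phi)=0$, $\sigma(\phi)\ge c$ and $\|\phi\|_{H^{s-1}}\le C\delta^{1-s}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Independence gives $\E\|\sigma_0-\rho_0\|_{-s}^2\le C/N$, and $P_t$ contracts each norm $\|\cdot\|_{-r}$ by $e^{-\kappa_1t}$. With \eqref{eq:main}, this proves the first bound. For $t\ge T$ we have $\|\sigma_t-\pi\|_{1-s}\le CN^{-(s-1)/d}$. So \eqref{eq:main} on $[0,2T]$ gives $\E\|\rho^N(t)-\pi\|_{1-s}^2\le CN^{-2(s-1)/d}$ at the uniform time $t$, which is the KSD bound.

By \citet[Theorem~1]{peyre}, $W_2(\rho,\pi)\le2\|\rho-\pi\|_{-1}$. Hence, for $0<u\le C$,
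\[
W_2(\mu,\pi)\le W_2(\mu,\mu P_u)+2\|(\mu-\pi)P_u\|_{-1}\le C\sqrt u+Cu^{-(s-2)/2}\|\mu-\pi\|_{1-s}.
\]
Choose $\sqrt u=\|\mu-\pi\|_{1-s}^{1/(s-1)}$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
We repeat the proof of Theorem~\ref{thm:main} for the flow in \eqref{eq:mv}, with $\mu=\rho^N(t)$ and $Y_h(\sigma_t)=0$. The new drift adds to $\cE'$ the term
\[
\eta\big(B[\mu]\cdot\nabla\psi_\eta\big)+\sigma_t\big(B[\eta]\cdot\nabla\psi_\eta\big)\le C\|\eta\|_{-s}\|\nabla\psi_\eta\|_\cH\le\tfrac18\cD+C\cE .
\]
Here we used $\|B[\mu]\|_{C^s}\le C$ and $\|B[\eta]\|_\infty\le C\|\eta\|_{-s}$. The drift changes the formula for $(\log J_t)'$ by at most $CN$. So \eqref{eq:path} holds with $\frac18\cD$ on the left and the extra term $C\cE+C\lambda$ on the right. Integrate, take expectations, and apply Gr\"onwall's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
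The bounds $\Gamma^{-1}\pi\le\rho\le\Gamma\pi$ are preserved by $P_t$, which settles case (i). In case (ii), every cube is $3\theta$-regular for $\rho_t=\rho_0P_t$. Let $|\phi|\le1$ be supported in $3Q$. Then $\sigma_t(\phi)=\frac1N\sum_iP_t\phi(x^i(0))$ is an average of independent variables bounded by $1$. They have mean $\rho_t(\phi)$ and variance at most $\rho_t(\phi^2)\le C|Q|$. By Bernstein's inequality, for any fixed $c_0>0$,
\[
\mathbb P\big(|\sigma_t(\phi)-\rho_t(\phi)|>c_0|Q|\big)\le2e^{-cN|Q|}.
\]
Apply this to $\tilde\chi_Q$, and to $\chi_Q$ times each monomial of degree at most $2s-2$ in the rescaled coordinates of $Q$. For small $c_0$, these finitely many estimates imply that $Q$ is $2\theta$-regular for $\sigma_t$. Finally, $N\delta^d\ge(\delta/h)^d$, so a sum over dyadic $\delta\ge h$ gives
$\E Y_h(\sigma_t)\le C\sum_\delta\delta^{2s-2}e^{-c(\delta/h)^d}\le Ch^{2s-2}$.
\end{proof}

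We turn to Lemma~\ref{lem:key}. Call a dyadic cube \emph{good} if $\delta_Q\ge1/2$ or if it is $\theta$-regular for $\mu$. Good cubes satisfy $\mu(Q)\le C|Q|$.

\begin{lemma}[Adapted partition]\label{lem:part}
There is a partition $\cQ$ of $\T^d$ into good cubes of side at least $h$ such that
\[
Z\coloneqq\sum_{Q\in\cQ}|Q|\delta_Q^{2s-2}\le C\big(\|\mu-\sigma\|_{1-s}^2+h^{2s-2}+Y_h(\sigma)\big).
\]
\end{lemma}

\begin{proof}
Start from $[0,1)^d$. Split a cube whenever its side is at least $2h$ and all its children are good. Let $\cQ$ consist of the final cubes. Those of side less than $2h$ contribute at most $(2h)^{2s-2}$ to $Z$.

Every other cube of $\cQ$ has a child that is not good; choose one. The chosen children are disjoint and have sides in $[h,1/4]$. It suffices to bound the sum of $|Q|\delta_Q^{2s-2}$ over them. Those that are not $2\theta$-regular for $\sigma$ contribute at most $Y_h(\sigma)$.

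From the remaining children, select greedily, in order of decreasing side, a family $\mathcal S$ whose triples $3Q$ are disjoint. Each remaining child lies in $9Q$ for some $Q\in\mathcal S$ of no smaller side. Being disjoint, they contribute at most $9^d\Sigma$, where $\Sigma=\sum_{Q\in\mathcal S}|Q|\delta_Q^{2s-2}$. Put $\phi=\sum_{Q\in\mathcal S}\delta_Q^{2s-2}\phi_Q$. By \eqref{eq:test} and the disjointness of the supports,
\[
(\mu-\sigma)(\phi)\ge\theta\Sigma,\qquad\|\phi\|_{H^{s-1}}^2\le C\Sigma .
\]
Hence $\Sigma\le C\|\mu-\sigma\|_{1-s}^2$.
\end{proof}

Write $[f]_Q^2=\int_Q|f|^2\dee\mu+\lambda\|f\|_{H^s(Q)}^2$.

\begin{lemma}[Local estimates]\label{lem:local}
(a) Let $S\subset\T^d$, and let $\mathcal W\subset\cH$ be a closed subspace of codimension $m$. If $|f|\le\omega\|f\|_\cH$ on $S$ for all $f\in\mathcal W$, where $\omega$ is a function on $S$, then $\ell(S)\le m+\lambda^{-1}\int_S\omega^2\dee\mu$.

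(b) Let $\lambda=h^{2s}$, and let $Q$ be good with $\delta_Q\ge h$. Then $\ell(Q)\le C(\delta_Q/h)^d$, and for $f\in\cH$,
\begin{equation}\label{eq:samp}
\sup_Q|\nabla^jf|\le C\lambda^{-1/2}\delta_Q^{s-j-d/2}[f]_Q,\qquad0\le j<s-d/2 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $A=\frac1N\sum_{x^i\in S}k_{x^i}\otimes k_{x^i}$. Since $G\succeq A+\lambda$, we have $\ell(S)=\operatorname{tr}(G^{-1}A)\le\operatorname{tr}((A+\lambda)^{-1}A)$. The last operator is bounded above by both $\Id$ and $A/\lambda$. Use the first bound on an orthonormal basis of $\mathcal W^\perp$ and the second on an orthonormal basis $(f_l)$ of $\mathcal W$. The claim follows because $\sum_lf_l^2\le\omega^2$ on $S$.

(b) Write $\delta=\delta_Q$, and let $q$ be the $L^2(Q)$ projection of $f$ onto $\mathcal P$. The Bramble--Hilbert lemma and Sobolev embedding \citep[Chapter~4]{bs} give, on any cube,
\begin{equation}\label{eq:bh}
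\sup_Q|\nabla^j(f-q)|\le C\delta^{s-j-d/2}\|f\|_{H^s(Q)} .
\end{equation}
If $\delta\ge1/2$, then \eqref{eq:samp} follows from Sobolev embedding. Otherwise, regularity and \eqref{eq:bh} with $j=0$ give
\[
\sup_Q|\nabla^jq|\le C\delta^{-j-d/2}\|q\|_{L^2(Q,\mu)}\le C\delta^{-j-d/2}\big(\|f\|_{L^2(Q,\mu)}+\delta^s\|f\|_{H^s(Q)}\big).
\]
Since $1\le\lambda^{-1/2}\delta^s$, this and \eqref{eq:bh} prove \eqref{eq:samp}.

Next divide $Q$ into $\lceil\delta/h\rceil^d$ equal subcubes. Let $\mathcal W$ consist of the functions whose projections onto $\mathcal P$ vanish on every subcube. Its codimension is at most $C(\delta/h)^d$, and by \eqref{eq:bh} we may take $\omega=Ch^{s-d/2}$. Part (a) gives $\ell(Q)\le C(\delta/h)^d+Ch^{-d}\mu(Q)\le C(\delta/h)^d$.
\end{proof}

In dimension one we use different cells, each with bounded leverage whatever the value of $\lambda$.

\begin{lemma}[Cells in dimension one]\label{lem:cells}
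Let $d=1$ and $0<\lambda\le h^{2s}$. The circle can be covered, at most twice, by finitely many intervals $R$ of length at most $1$, such that $\ell(R)\le C$, \eqref{eq:samp} holds on $R$ with $\delta_R=|R|$, and
\begin{equation}\label{eq:cellsum}
\sum_R|R|\max(|R|,h)^{2s-2}\le CZ .
\end{equation}
\end{lemma}

\begin{proof}
Lift $\mu$ and $\cQ$ periodically to $\R$. For a bounded interval $R$, put
\[
\Theta(R)=|R|\inf_{z\in\R^{s-1}}\int_R\omega_z^2\,\dee\mu,\qquad\omega_z(y)=\prod_{l=1}^{s-1}|y-z_l| .
\]
The infimum is attained with all $z_l\in\bar R$, and $\Theta$ is monotone in $R$. Set $y_0=0$ and
\[
y_{m+1}=\sup\{y\in(y_m,y_m+1]:\Theta((y_m,y))\le\lambda\},
\]
and stop once $y_m\ge1$. The cells are $R=(y_m,y_{m+1}]\subset(0,2]$. Since $\mu$ has locally finitely many atoms, the interior of each cell satisfies $\Theta(R^\circ)\le\lambda$, and either $|R|=1$ or $\Theta(R)\ge\lambda$. In particular each cell contains an atom, so the construction stops.

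\emph{Leverage.} Let $z$ be optimal for $R^\circ$. Let $\mathcal W$ consist of the $f$ that vanish at $z_1,\dots,z_{s-1}$ with multiplicity and satisfy $f=f^{(s-1)}=0$ at the right endpoint of $R$. For such $f$, the interpolation remainder formula gives $|f|\le\omega_z\sup_R|f^{(s-1)}|\le C\omega_z|R|^{1/2}\|f\|_\cH$ on $R^\circ$. Lemma~\ref{lem:local}(a), with $\omega=0$ at the right endpoint, gives $\ell(R)\le s+1+C\Theta(R^\circ)/\lambda\le C$.

\emph{Sampling inequality.} We first claim that if $f\in C^j(\bar R)$ and $|f^{(j)}|\ge\alpha>0$ on $\bar R$, then $|f(y)|\ge c_j\alpha\prod_{l\le j}|y-z_l|$ on $\bar R$ for some $z_l\in\bar R$. This is clear for $j=0$. For $j\ge1$, let $z_j$ minimize $|f|$, and put $g(y)=\int_0^1f'(z_j+u(y-z_j))\,\dee u$. Then $2|f(y)|\ge|f(y)-f(z_j)|=|y-z_j||g(y)|$. Since $f^{(j)}$ has constant sign, $|g^{(j-1)}|\ge\alpha/j$, and the claim follows by induction.

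If $|R|=1$, then \eqref{eq:samp} follows from Sobolev embedding. Otherwise let $\alpha_j=\min_{\bar R}|f^{(j)}|$ for $j\le s-1$. Adding arbitrary nodes in $\bar R$ to those of the claim gives $|f|\ge c\alpha_j|R|^{j-s+1}\omega_z$. Since $\Theta(R)\ge\lambda$, it follows that
\[
\alpha_j\le C\lambda^{-1/2}|R|^{s-j-1/2}[f]_R .
\]
Now $\sup_R|f^{(s-1)}|\le\alpha_{s-1}+|R|^{1/2}\|f\|_{H^s(R)}$, and $\sup_R|f^{(j)}|\le\alpha_j+|R|\sup_R|f^{(j+1)}|$ for $j<s-1$. Downward induction on $j$ proves \eqref{eq:samp}.

\emph{Lengths.} Each $R$ meets some $Q\in\cQ$ with $|R|\le C\delta_Q$. Indeed, if $R^\circ$ contains no member of $\cQ$, it meets at most two, and we take the larger. If it contains one with $\delta_Q\ge1/2$, we use $|R|\le1$. If it contains one with $\delta_Q\le1/4$, note that a monic polynomial of degree $s-1$ has supremum at least $c\delta_Q^{s-1}$ on $Q$. Regularity then gives $c|R|\delta_Q^{2s-1}\le\Theta(R^\circ)\le\lambda\le\delta_Q^{2s}$.

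Assign each $R$ to such a $Q$. The cells assigned to $Q$ are disjoint and have total length at most $C\delta_Q$. As $\delta_Q\ge h$, and as each member of $\cQ$ has at most three lifts that meet $(0,2]$, \eqref{eq:cellsum} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If $\lambda=h^{2s}$, take as cells the cubes of $\cQ$. Otherwise $d=1$, and we take the cells of Lemma~\ref{lem:cells}. We denote cells by $Q$ in both cases. They satisfy \eqref{eq:samp} and $\sum_Q[f]_Q^2\le C\|f\|_G^2$. Applying \eqref{eq:samp} to $v$ gives
\[
\sum_i\ell_i|\nabla\cdot v(x^i)|\le\frac C{\sqrt\lambda}\sum_Q\ell(Q)\delta_Q^{s-1-d/2}[v]_Q\le C\Big(\frac I\lambda\sum_Q\ell(Q)^2\delta_Q^{2s-2-d}\Big)^{1/2}.
\]
Applying it to $g_i$, with $\|g_i\|_G^2=N\ell_i$, gives
\[
\frac1N\sum_i|\nabla^jg_i(x^i)|^2\le\frac C\lambda\sum_Q\ell(Q)\delta_Q^{2s-2j-d},\qquad j=0,1,2.
\]
Insert these bounds into \eqref{eq:C}. By Cauchy--Schwarz, $\mu(|v|^2)\le I$ and $\delta_Q\le1$, we get
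\[
\lambda|C^*|\le C\sqrt{\lambda IS_1}+C\sqrt{\lambda S_2},
\]
where
\[
S_1=\sum_Q\big(\ell(Q)^2+\ell(Q)\big)\delta_Q^{2s-2-d},\qquad S_2=\sum_Q\ell(Q)\delta_Q^{2s-4-d}.
\]
In both cases $S_1\le Ch^{-2d}Z$ and $S_2\le Ch^{-2d-2}Z$. In the first case this follows from $\ell(Q)\le C(\delta_Q/h)^d$ and $\delta_Q\ge h$. In the second it follows from $\ell(Q)\le C$, \eqref{eq:cellsum} and $s\ge3$. Since $\lambda\le h^{2s}$,
\[
\lambda|C^*|\le Ch^{-d}\big(\sqrt{\lambda I}+h^{s-1}\big)\sqrt Z .
\]
Young's inequality and Lemma~\ref{lem:part} complete the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

Write $\eta_n=\rho_n^N-\sigma_{n\tau}$, $\cE_n=\frac12\|\eta_n\|_{-s}^2$ and $\cD_n=\|\eta_n\|_{1-s}^2$. Let $J_n$ be the Jacobian of $\uX_0\mapsto\uX_n$ relative to $\Pi$.

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
We prove one-step versions of \eqref{eq:fisher} and \eqref{eq:energy}. The quantities $\mu,v,I,C^*$ are evaluated at $\uX_n$.

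\emph{Jacobian.} Let $H_{ij}=g_i(x^j)/N$. This is the matrix $K(K+N\lambda)^{-1}$, so $0\preceq H\preceq\Id$. By \eqref{eq:DF}, the $(i,j)$ block of $DF$ is $(\Id-H)_{ij}\nabla v(x^j)+\Xi_{ij}$, where
\[
|\Xi_{ij}|\le\frac CN(1+|v(x^j)|)\sum_{|\alpha|\le2}|\partial^\alpha g_i(x^j)| .
\]
The first part has operator norm at most $C\|v\|_\cH\le C\sqrt{I/\lambda}$. For the second, $\partial^\alpha g_i(y)=w(x^i)$ with $w=G^{-1}\partial_y^\alpha k_y$. Hence $\sum_i|\partial^\alpha g_i(y)|^2\le N\|w\|_G^2\le CN/\lambda$, and $\|\Xi\|_{\mathrm{HS}}^2\le C(1+I)/\lambda$. Also $I=\mu(\cA v)\le C\sqrt{I/\lambda}$, so $I\le C/\lambda$. For every configuration, therefore,
\[
\|DF\|_{\mathrm{op}}^2\le C(1+I)/\lambda\le C/\lambda^2 .
\]
For small $c$ we have $\tau\|DF\|_{\mathrm{op}}\le1/2$. Each step is then a diffeomorphism of $(\T^d)^N$, and $\int J_n\,\dee\Pi=1$. Use $\log\det(\Id+A)\ge\operatorname{tr}A-dN\|A\|_{\mathrm{op}}^2$ for $\|A\|_{\mathrm{op}}\le1/2$, Taylor's formula for $V$, and \eqref{eq:div}. This gives
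\[
\frac\lambda{N\tau}(\log J_{n+1}-\log J_n)\ge\lambda I-\frac\lambda NC^*-C\tau(1+I)\ge\frac12\lambda I-\frac\lambda N|C^*|-C\tau .
\]

\emph{Energy.} Write $\eta_{n+1}=\tilde\eta+\zeta$, with $\tilde\eta=\eta_nP_\tau$ and $\zeta=\rho^N_{n+1}-\mu P_\tau$. Put $\psi=\psi_{\tilde\eta}$ and $\tilde\cD=\|\tilde\eta\|_{1-s}^2$. Since $(1+2x)e^{-2x}\le1$,
\[
\cE_{n+1}\le\cE_n-\tau\tilde\cD+\zeta(\psi)+\tfrac12\|\zeta\|_{-s}^2 .
\]
The embedding $H^s\subset C^2$ gives $\|\zeta\|_{-s}^2\le C\tau^2(1+I)$. The Langevin representation of $P_t$ gives $\|P_t\phi-\phi\|_\infty\le C\sqrt t\,\|\nabla\phi\|_\infty$ for $t\le1$. Consequently
\[
\cD_n\le2\tilde\cD+C\tau,\qquad\|P_\tau\psi-\psi-\tau L\psi\|_\infty\le C\tau^{3/2}\|\psi\|_{C^3}.
\]
By Taylor's formula, \eqref{eq:var} and \eqref{eq:psi},
\[
\zeta(\psi)\le\tau\mu(v\cdot\nabla\psi-L\psi)+C(\tau^2I+\tau^{3/2})\|\psi\|_{C^3}\le C\tau\big(\sqrt{\lambda I}+\sqrt\tau\big)\tilde\cD^{1/2}+C\tau^2I .
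\]
As $\tau\le\lambda$, we conclude that $\cE_{n+1}-\cE_n\le\tau(-\frac14\cD_n+C\lambda I+C\tau)$.

Add a large multiple of the Jacobian inequality and apply Lemma~\ref{lem:key}. For $M$ large, we get
\[
\cE_{n+1}-\cE_n+\frac\tau8\cD_n\le C_4\frac\lambda N(\log J_{n+1}-\log J_n)+C\tau\Big(\frac{h^{2s-2}+Y_h(\sigma_{n\tau})}{Nh^d}+\tau\Big).
\]
Sum over the steps and take expectations, using Lemma~\ref{lem:conc} and $\E\log J_n\le\KL(p_0^N|\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rk}]
Here $h=(M/N)^{1/d}$, so $h^{-1}\le h^{-d}\le N$. Let $T=N^{1/(2d)}$, and let $\Psi$ be the Runge--Kutta step. Let $\delta$ be the smallest dyadic number with $\delta^{s+d/2}\ge C_5h^{s-2}$, where $C_5$ is a large constant. For large $N$ we have $h\le\delta\le1/4$ and $N\delta^d\ge N^c$. Call step $n$ \emph{stable} if $\|\eta_n\|_{-s}\le h^{s-2}$ and all cubes of side $\delta$ are $2\theta$-regular for $\sigma_{n\tau}$. Configurations carry the supremum norm, and derivatives carry the induced norms.

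\emph{Derivatives near a stable step.} Let $U$ be the ball of radius $N^{-3}$ around $\uX_n$. For every configuration in $U$, all cubes of side $\delta$ are good. Otherwise \eqref{eq:test} would give $\theta\delta^d\le Ch^{s-2}\delta^{d/2-s}+CN^{-3}\delta^{-1}$, which fails for large $C_5$ and $N$. Since $p+2<s-d/2$, \eqref{eq:samp} yields, on $U$ and for $|\alpha|\le p+2$,
\[
\|G^{-1/2}\partial_y^\alpha k_y\|_\cH=\sup_{\|f\|_G\le1}|\partial^\alpha f(y)|\le Ch^{-s}\delta^{s-|\alpha|-d/2}\le Ch^{-2}\delta^{-d-|\alpha|}\le CN^{3+|\alpha|}.
\]
We have $F_{i,a}=\langle k_{x^i},G^{-1}b_a\rangle_\cH$, where $b_a=\int(\partial_{y_a}k_y-\partial_aV(y)k_y)\,\mu(\dee y)$. Differentiate using $\partial G^{-1}=-G^{-1}(\partial G)G^{-1}$. A partial derivative of order $j\le p+1$ is a sum of boundedly many terms. Each is bounded by a constant times a product of at most $2j+2$ of the norms above, with $\sum|\alpha|\le j+1$. It is thus at most $CN^{7(j+1)}$. Summing over coordinates gives $\|D^jF\|\le CN^{8(j+1)}$ on $U$.

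\emph{Local error.} Rescale space by $N^8$ and time by $N^{16}$. The vector field becomes $z\mapsto N^{-8}F(\uX_n+N^{-8}z)$. Its derivatives up to order $p+1$ are bounded by $C$ on a ball of radius $N^5$, and the step becomes $N^{-16}$. For a vector field with bounded derivatives up to order $p$, one step of length $u$ of a method of order $p$ has error at most $Cu^{p+1}$. This is Taylor's formula \citep[Section~II.3]{hnw}, and $C$ depends only on the method and on these bounds. Apply it to the equation together with its variational equation. At $\uX_n$ we get
\[
|\Psi-\Phi_\tau|+\|D\Psi-D\Phi_\tau\|\le CN^{-16(p+1)}\le CN^{-8s}\le C\tau h^{2s-2},
\]
because $s\ge5$. Moreover, within distance $N^{-8}$ of $\uX_n$, the map $\Psi$ moves points by at most $CN^{-24}$, and $\|D\Psi-\Id\|+\|D\Phi_\tau-\Id\|\le CN^{-16}$.

Replacing $\Phi_\tau$ by $\Psi$ therefore changes both the energy and $N^{-1}$ times the logarithmic Jacobian by at most $C\tau h^{2s-2}$. Integrate \eqref{eq:path} along the exact flow from each $\uX_m$, and sum. Since $\cE_0=0$, if steps $0,\dots,n-1$ are stable, then
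\begin{equation}\label{eq:rk}
\cE_n\le C_3\frac\lambda N\log J_n+C\int_0^{n\tau}\big(h^{2s-2}+Y_h(\sigma_t)\big)\dee t .
\end{equation}

\emph{Probability.} Let $\Omega_n$ be the set of initial configurations for which steps $0,\dots,n-1$ are stable. If two configurations at stable steps have the same image under $\Psi$, they are within $CN^{-24}$ of each other. The bound on $D\Psi-\Id$ then forces them to coincide. So $\Psi^n$ is injective on $\Omega_n$, and $\int_{\Omega_n}J_n\,\dee\Pi\le1$. As $p_0^N\le\Gamma^N\Pi$,
\[
\mathbb P\big(\uX_0\in\Omega_n,\ J_n>(e\Gamma)^N\big)\le e^{-N}.
\]
There are at most $N^{33}$ steps. Combine a union bound with Lemma~\ref{lem:conc} and Markov's inequality. Outside an event of probability $CN^{-1/(2d)}$, the following hold for all $n\le T/\tau$:
\begin{itemize}
\item $J_n\le(e\Gamma)^N$ whenever $\uX_0\in\Omega_n$;
\item all cubes of side $\delta$ are $2\theta$-regular for $\sigma_{n\tau}$;
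\item $\int_0^TY_h(\sigma_t)\,\dee t\le h^{2s-3}$.
\end{itemize}
On this event step $0$ is stable. If steps $0,\dots,n-1$ are stable, then \eqref{eq:rk} gives $\|\eta_n\|_{-s}^2\le Ch^{2s-3}\le h^{2s-4}$ for large $N$, so step $n$ is stable. By induction all steps up to time $T$ are stable, which proves the theorem.
\end{proof}

\end{document}
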